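# Outlier-Robust PCA and Gaussian Estimation Beyond the $\sqrt\epsilon$ Barrier in Nearly-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation from a stream of $d$-dimensional Gaussian samples with unknown covariance, an $\epsilon$-fraction of which are outliers. Known algorithms with nearly-linear memory locate the top eigenvector, or the mean, only to error about $\sqrt\epsilon$. Efficient algorithms with error $\tilde O(\epsilon)$ work with quadratic polynomials, and one such polynomial takes $d^2$ numbers to write down.

We show that quadratic memory is unnecessary. In one pass, with polynomially many samples, polynomial time and memory nearly linear in $d$, we recover the principal components to error $O(\epsilon\log(1/\epsilon))$ divided by the relative eigengap. The same resources suffice to estimate the mean, and to print the covariance matrix, with the best errors known for polynomial-time algorithms. Our main tool is a filter that corrects all low-degree moments and has a recursive definition of constant depth, so it can be recomputed from the stream rather than stored.

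## 1 Introduction

Principal component analysis (PCA) asks for the leading eigenvectors of the covariance $\Sigma$ of a distribution on $\mathbb R^d$. On clean data the top eigenvector can be found from a stream with $O(d)$ memory, without ever forming $\Sigma$. We ask how accurately this can be done in the presence of outliers.

**Definition 1.1 (Contaminated Stream).** A distribution $P$ is an *$\epsilon$-corruption* of $G$ if $d_{\rm TV}(P,G)\le\epsilon$. A streaming algorithm sees i.i.d. samples from $P$ one at a time and cannot return to them. Its memory is the number of real numbers it holds. It prints its answer on a write-only tape.

Diakonikolas, Kane, Pensia and Pittas [DKPP23] gave the first robust PCA algorithm in this model with memory nearly linear in $d$. It returns a unit vector $u$ with $u^\top\Sigma u\ge(1-O(\epsilon\log(1/\epsilon)))\|\Sigma\|_{\rm op}$. Even under a constant eigengap, this places $u$ only within $\tilde O(\sqrt\epsilon)$ of the top eigenvector. Their streaming mean estimator [DKPP22] likewise has error $O(\sqrt\epsilon)$ when $\Sigma$ is unknown. For Gaussians, the right error in both problems is $\tilde\Theta(\epsilon)$.

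The known efficient route past $\sqrt\epsilon$ uses fourth moments to learn the covariance robustly [DKK+16, KMZ22]. This is the task that [DKPP23] single out as harder than PCA, and every known algorithm for it holds at least a $d\times d$ matrix. We show that its accuracy is available in nearly-linear memory.

### 1.1 Our Results

Fix $\delta\in(0,1)$ and an integer $k\ge2$. All constants and polynomial exponents may depend on these two, and $\epsilon$ is smaller than such a constant. In each theorem, $P$ is an $\epsilon$-corruption of an unknown Gaussian $G=\mathcal N(\mu,\Sigma)$ with $\Sigma\neq0$, and the algorithm succeeds with probability $0.99$.

**Theorem 1.2 (Robust Principal Subspaces).** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Let $U_*$ hold its top $r$ eigenvectors, and suppose $g=(\lambda_r-\lambda_{r+1})/\lambda_1>0$. There is a streaming algorithm that, given $\epsilon$ and $r$, uses $\mathrm{poly}(d/\epsilon)$ samples and time and $\tilde O(dr+\epsilon^{-\delta})$ memory, and outputs an orthonormal $U\in\mathbb R^{d\times r}$ with
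$$\|UU^\top-U_*U_*^\top\|_F=O(\epsilon\log(1/\epsilon)/g).$$

Error $\Omega(\min(1,\epsilon/g))$ is unavoidable with any resources (Appendix A.2). Theorem 1.2 follows from the next result.

**Theorem 1.3 (Robust Mean and Covariance).** There is a streaming algorithm that, given $\epsilon$, uses $\mathrm{poly}(d/\epsilon)$ samples and time and $\tilde O(d+\epsilon^{-\delta})$ memory, and prints $\hat\mu$ and $\hat\Sigma$ with
$$\|\hat\mu-\mu\|\le O\big(\epsilon\sqrt{\log(1/\epsilon)}\big)\|\Sigma\|_{\rm op}^{1/2},\qquad \|\hat\Sigma-\Sigma\|_F\le O\big(\epsilon\log(1/\epsilon)\big)\|\Sigma\|_{\rm op}.$$

These rates in $\epsilon$ match those of the best polynomial-time batch algorithms, and statistical query lower bounds indicate that polynomial time cannot do better [DKS17]. The comparison with earlier streaming algorithms is as follows.

- (PCA) For $r=1$, the guarantee of [DKPP23] implies error $O(\sqrt{\epsilon\log(1/\epsilon)/g})$. Our bound is the square of this, and it does not grow with $r$.
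- (Mean) The algorithm of [DKPP22] attains $O(\epsilon\sqrt{\log(1/\epsilon)})$ when the covariance is the identity. We need no knowledge of $\Sigma$.
- (Covariance) The algorithm of [DKPP22, Theorem 1.4] uses $\tilde O(d^2)$ memory. Our memory is about the square root of the size of the output.

#### Filtering All Low-Degree Statistics

Our most general result is affine invariant. For $w:\mathbb R^d\to[0,1]$, let $P_w$ denote $P$ reweighted by $w$.

**Theorem 1.4 (Universal Filter).** Suppose $\Sigma$ has condition number at most $\kappa$. There is a streaming algorithm that, given $\epsilon$ and $\kappa$, uses $\mathrm{poly}(d\kappa/\epsilon)$ samples and time and $\tilde O(d\kappa^\delta+\epsilon^{-\delta})$ memory, and builds a description of a function $w:\mathbb R^d\to[0,1]$ with $\mathbf E_Pw\ge1-O(\epsilon)$. Every polynomial $p$ of degree $j\le k$ satisfies
$$|\mathbf E_{P_w}p-\mathbf E_Gp|\le O\big(\epsilon\log^{j/2}(1/\epsilon)\big)\sqrt{\mathrm{Var}_G\,p}.$$
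In the same memory, $w(x)$ can be computed to expected error $\xi$ with $\mathrm{poly}(d\kappa/(\epsilon\xi))$ further samples and time. The algorithm can also print a Gaussian within total variation distance $O(\epsilon\log(1/\epsilon))$ of $G$.

Rejection sampling with $w$ lets any other streaming algorithm run on the cleaned distribution. For $\kappa\le\mathrm{poly}(d)$, the theorem robustly learns a Gaussian in total variation with memory $d^{1+c}$, for any fixed $c>0$ and fixed small $\epsilon$.

Our results have three limitations. The exponent of the polynomial is a very large constant, so the algorithms are not practical. The inliers must be Gaussian, whereas [DKPP23] allow subgaussian ones. As in the streaming results of [DKPP22, DKPP23], the corruption is in total variation.

### 1.2 Our Techniques

**Recomputing filters.** A quadratic filter scores a point $x$ by $x^\top Ax$, where $A$ is derived from moments of the data that survived earlier filters. We need not store $A$. We can hold $x$ and re-estimate each entry of $A$ from fresh samples when it is needed. However, each fresh sample must itself pass the earlier filters, which must be recomputed in turn. Every round of filtering therefore multiplies the cost by a polynomial. The polylogarithmically many rounds of [DKPP22, DKPP23] are too many, since we can afford only a constant number.

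**A coarse filter.** On $N$ features, $q$ rounds guided by traces of matrix powers bring the second moment down to $O(N^{1/q})$. Features must normally be centered at their unknown mean. We avoid this by combining three samples into $z=x_0+\omega x_1+\omega^2x_2$, where $\omega$ is a primitive cube root of unity. On inliers, all tensor powers of $z$ have mean zero and bounded covariance. Averaging over $x_1,x_2$ recovers the Hermite tensors of $x_0$ for the *true* Gaussian.

**From coarse to optimal.** Constantly many rounds leave an error that grows like a small power of $d$. The main observation is that this weak bound holds in *Frobenius* norm for every Hermite tensor of bounded order. Flattenings of these tensors therefore have few significant singular values. Away from the corresponding singular vectors, the outliers are already as harmless as we want. What remains is a problem whose dimension is a small power of $d/\epsilon$. We can run polynomially many rounds on it, because their combined effect is one small matrix that we store. The projection onto it is recomputed on demand.

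**Combining the two parts.** We track the second moment of the surviving outliers. Further filtering only decreases it, so a bound on one set of directions persists while we repair the others.

**Ill-conditioned covariances.** Whitening by successive halving takes $\log\kappa$ adaptive steps, again too many to nest. We show that the estimates within a long run of steps differ by nearly low-rank matrices. Storing these differences leaves constantly many nested levels.

### 1.3 Related Work

Efficient high-dimensional robust estimation began with [DKK+16, LRV16]. Robust PCA with a guarantee on explained variance is studied in [XCM13, JLT20, KSKO20, DKPP23, JKL+24]. The closest works to ours are [DKPP22, DKPP23]. We know of no earlier algorithm for unknown covariance with $d^{2-\Omega(1)}$ memory, polynomially many samples, and dimension-independent error $o(\sqrt\epsilon)$ for the mean or the top eigenvector.

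For constant $\epsilon$, efficient robust covariance estimation appears to need about $d^2$ samples even with unlimited memory [DKS17, DHPT25]. Memory–sample lower bounds for related hidden-direction problems appear in [DH24, PGV+26]. The latter shows that certain instances matching $2m-1$ Gaussian moments need $\Omega(d^2/n^{2/m})$ bits with $n$ samples.

Several of our ingredients are borrowed.

- Trace-power potentials come from [JLT20, DKK+22, DKPP22, DKPP23], and outlier removal for low-degree polynomials from [DKS18].
- Setting aside a low-dimensional subspace appears in [DKK+18]. Finding it from flattened Hermite tensors appears in [DKS17].
- The complex representation of Hermite polynomials is classical. Auxiliary samples are used to estimate Hermite-type tensors in [LL22, DK24].
- Lemma 2.9 solves a smoothed dual of the packing program of [CDG19]. Lemma 3.3 uses the sketch of [AMS99, CW09]. Lemma 3.4 is in the spirit of [DKK+16, KMZ22].
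- Preconditioning by successive halving is used in [KLM+14, CDGW19].

## 2 Preliminaries

**Notation.** Let $L=\log(1/\epsilon)$. Let $D=d/\epsilon$, except in Section 5, where $D=d\kappa/\epsilon$. We write $\mathrm{poly}$ for $D^{O(1)}$ and $a\lesssim b$ for $a=O(b)$, and $\tilde O$ hides powers of $\log D$. Each randomized subroutine may fail with probability $O(\beta)$, where $\beta=c_0/\log D$ for a small constant $c_0$.

For a measure $\nu$ we write $\nu[p]=\int p\,d\nu$, and we let $\|p\|_G=G[p^2]^{1/2}$. Tensors are identified with vectors when convenient. $\mathrm{Sym}$ denotes symmetrization, and $f[T]$ is the contraction of a symmetric tensor $f$ with a tensor $T$ of at most its order. All our filters use the cutoff
$$h(s)=\min(1,\max(0,2-s)).$$
It equals $1$ for $s\le1$, vanishes for $s\ge2$, and satisfies $s\,h(s)\le1$.

### 2.1 Miscellaneous Facts

**Fact 2.1** ([JLT20, Lemma 7]). If $0\preceq A'\preceq A$ and $i\ge0$ is an integer, then $\mathrm{tr}((A')^{i+1})\le\mathrm{tr}(A^iA')$.

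**Fact 2.2** (Hypercontractivity, see [O'D14]). If $G$ is Gaussian, $p$ has degree at most $j$, and $s\ge2$, then $G[|p|^s]^{1/s}\le(s-1)^{j/2}\|p\|_G$. For $j=O(1)$, it follows that $\|p^2\|_G\lesssim\|p\|_G^2$ and $\|p\|_G\lesssim G[|p|]$.

For a symmetric matrix $A$, the symmetric *Hermite tensors* $H_j(x;A)$ are defined by
$$\exp\big(\langle a,x\rangle-a^\top Aa/2\big)=\sum_j\langle a^{\otimes j},H_j(x;A)\rangle/j!\,.$$
Thus $H_1=x$ and $H_2=xx^\top-A$. For $G=\mathcal N(\mu,\Sigma)$, put $H_j^*(x)=H_j(x-\mu;\Sigma)$.

**Fact 2.3.** Let $\Sigma\preceq I$, and let $f$ be a symmetric tensor of order $j=O(1)$ with $\|f\|_F\le1$.

1. $H_j(x+y;A+A')=\sum_i\binom ji\mathrm{Sym}(H_i(x;A)\otimes H_{j-i}(y;A'))$, and $\|H_j(y;A')\|_F\lesssim(\|y\|^2+\|A'\|_F)^{j/2}$.
2. Polynomials $\langle f,H_j^*\rangle$ of different orders are orthogonal under $G$, and $\|\langle f,H_j^*\rangle\|_G^2=j!\langle f,\Sigma^{\otimes j}f\rangle$.
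3. Writing $H_i=H_i(x;A)$,
$$\langle f\otimes f,H_{2j}\rangle=\sum_{i=0}^j(-1)^i\,i!\binom ji^2\big\langle f[H_{j-i}],A^{\otimes i}f[H_{j-i}]\big\rangle .$$
4. Suppose $e=\|\mu\|^2+\|A-\Sigma\|_F\le1$, and let $p=\langle f,H_j(x;A)\rangle$. Then $|G[p]|\lesssim e^{j/2}$ and $|G[p^2]-j!\langle f,A^{\otimes j}f\rangle|\lesssim e$.
5. For symmetric $F$, $\mathrm{Var}_G(x^\top Fx)=2\,\mathrm{tr}(F\Sigma F\Sigma)+4\mu^\top F\Sigma F\mu$. Hence the quadratic form $\mathcal V_A(F)=2\,\mathrm{tr}((A\,\mathrm{Sym}F)^2)$ satisfies
$$\|\mathcal V_A-\mathrm{Cov}_G(xx^\top)\|_{\rm op}\lesssim\|A-\Sigma\|_{\rm op}+\|A-\Sigma\|_{\rm op}^2+\|\mu\|^2 .$$

*Proof.* Items 2 and 5 are standard. Item 1 is read off from the generating function $\mathcal E(a)$. Item 3 compares terms of bidegree $(j,j)$ in $\mathcal E(a+b)=\mathcal E(a)\mathcal E(b)e^{-a^\top Ab}$. For item 4, use item 1 to write $p=\sum_i\langle f_i,H_i^*\rangle$ with $f_j=f$ and $\|f_i\|_F\lesssim e^{(j-i)/2}$, and apply item 2. ∎

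**Fact 2.4.** The following streaming algorithms use $\mathrm{poly}(d/\epsilon)$ samples and time on an $\epsilon$-corruption.

1. [DKPP22, Theorem 1.3] For any distribution with covariance at most $I$, the mean can be estimated to error $O(\sqrt\epsilon)$ with probability $0.9$, in memory $\tilde O(d)$.
2. [DKPP23, Theorem 1.5] For $\mathcal N(0,\Sigma)$, a unit vector $u$ with $u^\top\Sigma u\ge(1-O(\epsilon L))\|\Sigma\|_{\rm op}$ can be found with probability $0.99$, in memory $\tilde O(d/\epsilon)$.

Repeating the first algorithm $O(\log(1/\beta))$ times, and keeping an output close to most of the others, lowers its failure probability to $\beta$. Section 4 uses these algorithms to reach the following setting, which we assume until then.

**Setting 2.5.** $G=\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq I$ and $\|\mu\|^2\lesssim\epsilon$. Its $\epsilon$-corruption $P$ is supported on a ball $\mathcal X$ of radius $\mathrm{poly}$ about the origin. We write $P=G_0+B$, where $G_0=\min(P,G)$ and the outlier measure $B$ has mass at most $\epsilon$.

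### 2.2 Computing Without Storing

The functions below are defined *exactly* in terms of $P$ and of numbers that the algorithm has stored. Sampling error enters only when one of them is evaluated.

**Definition 2.6.** Let $\varphi$ be a real function of $O(1)$ points of $\mathcal X$ and of an index from a set of size $\mathrm{poly}$. It is *evaluable* if $|\varphi|\le\mathrm{poly}$ and some procedure, given the arguments and $\xi\in(0,1)$, returns $\hat\varphi$ with $|\hat\varphi|\le\mathrm{poly}$ and $\mathbf E|\hat\varphi-\varphi|\le\xi$. The procedure may use $(D/\xi)^{O(1)}$ time and fresh samples, and $O(d)$ scratch memory. A vector, matrix or tensor is evaluable if its entries are.

Coordinates of the arguments are evaluable, as are stored numbers of magnitude at most $\mathrm{poly}$.

**Lemma 2.7.** Evaluability is preserved by a constant number of nested applications of the following operations, where $\rho$ is efficiently computable, $\mathrm{poly}$-Lipschitz, and has $|\rho(0)|\le\mathrm{poly}$:

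1. adding or multiplying two functions, composing with $\rho$, or summing over an index;
2. averaging one argument over $P$;
3. forming the matrix function $\rho(A)$ of a symmetric $d\times d$ matrix $A$.

The proof is in Appendix A.1. By Markov's inequality and a union bound, polynomially many evaluations can all be made accurate to any prescribed $1/\mathrm{poly}$, except with probability $\beta$. We assume this from now on.

### 2.3 Stability of the Inliers

A weight $w:\mathcal X\to[0,1]$ is *admissible* if it is evaluable and $P[1-w]\lesssim\epsilon$. We define $A_w=P[wxx^\top]/P[w]$, which is then evaluable.

**Lemma 2.8.** If $w$ is admissible and $p$ has degree at most $j=O(1)$, then
$$\big|P[wp]-G[p]-B[wp]\big|\lesssim\epsilon L^{j/2}\|p\|_G\qquad\text{and}\qquad B[wp]^2\le\epsilon B[wp^2].$$

*Proof.* The measure $\nu=G-wG_0$ satisfies $0\le\nu\le G$ and has mass $O(\epsilon)$. The first expression equals $|\nu[p]|\le O(\epsilon)^{1-1/L}G[|p|^L]^{1/L}$, and Fact 2.2 applies. The second claim is Cauchy–Schwarz. ∎

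Our goal is therefore to make $B[wp^2]$ small. This quantity only decreases when $w$ does.

### 2.4 Filtering in Low Dimension

**Lemma 2.9.** Let $w$ be admissible, and let $y:\mathbb R^d\to\mathbb R^m$ be an evaluable polynomial map of degree at most $j=O(1)$. Suppose we hold a symmetric $V$ and a number $\gamma$, both of size at most $\mathrm{poly}$, with $\|V-G[yy^\top]\|_{\rm op}\le\gamma$. In polynomial time and $O(m^2)$ storage we can find $\Lambda\succeq0$ such that $w'=w\cdot h(y^\top\Lambda y)$ is admissible and
$$B[w'\langle a,y\rangle^2]\lesssim\gamma+\epsilon+\epsilon L^j\|G[yy^\top]\|_{\rm op}\qquad\text{for all }\|a\|\le1 .$$

*Proof.* Let $V_+=V+\gamma I\succeq G[yy^\top]$. Let $s=y^\top\Lambda y$ and $\psi(s)=\int_0^sh\le\min(s,3/2)$. Consider
$$\Psi(\Lambda)=P[w\psi(s)]-\langle\Lambda,V_++\epsilon I\rangle,\qquad\nabla\Psi(\Lambda)=P[w'yy^\top]-V_+-\epsilon I .$$
The gradient is evaluable and $\mathrm{poly}$-Lipschitz. Since $P[w\psi(s)]\le G[s]+3\epsilon/2$, we have
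$$\Psi(\Lambda)\le\epsilon(3/2-\mathrm{tr}\,\Lambda).\tag{1}$$

Run Frank–Wolfe ascent from $\Lambda=0$ on $\mathcal K=\{\Lambda\succeq0:\mathrm{tr}\,\Lambda\le3\}$. An approximate eigenvector computation either finds $\Lambda'\in\mathcal K$ with $\langle\nabla\Psi,\Lambda'-\Lambda\rangle\ge\epsilon/2$, or certifies that this quantity is at most $\epsilon$ on all of $\mathcal K$. In the first case, a step of length $1/\mathrm{poly}$ toward $\Lambda'$ increases $\Psi$ by $1/\mathrm{poly}$. By (1), the second case occurs within polynomially many steps.

At that point $\Psi\ge0$, so $\mathrm{tr}\,\Lambda\le3/2$. Taking $\Lambda'=\Lambda+aa^\top$ for unit vectors $a$ gives $P[w'yy^\top]\preceq V_++2\epsilon I$. Taking $\Lambda'=0$ gives
$$G_0[ws]-\epsilon\le\langle\Lambda,V_+\rangle-\epsilon\le P[w's]\le G_0[w's]+\epsilon .$$
We have $w'<w$ only where $s>1$, so $G_0[w-w']\le2\epsilon$. Hence $P[w-w']\le3\epsilon$ and $w'$ is admissible. Finally, apply Lemma 2.8 to $\langle a,y\rangle^2$. ∎

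**Lemma 2.10.** Let $y$ be an evaluable polynomial map of degree at most $2$ into $\mathbb R^m$. Suppose $\theta=G[y]$ has norm at most $\mathrm{poly}$ and $\|\mathrm{Cov}_G(y)\|_{\rm op}\lesssim1$. Suppose also that from any $\hat\theta$ with $\|\hat\theta-\theta\|\le e$ we can compute $\mathrm{Cov}_G(y)$ to operator norm error $O(e+e^2+\epsilon L)$. Then we can compute $\theta$ to error $O(\epsilon L)$ in polynomial time and $O(m^2)$ storage.

*Proof.* Maintain $\hat\theta$ and a bound $e$ on its error, starting from $\hat\theta=0$. The second moment of $y-\hat\theta$ is within $e^2$ of $\mathrm{Cov}_G(y)$. Apply Lemma 2.9 to $y-\hat\theta$ with $w=1$. It gives $w'$ with $B[w'p^2]\lesssim e+e^2+\epsilon L^2$ for every $p=\langle a,y-\hat\theta\rangle$ with $\|a\|\le1$.

Replace $\hat\theta$ by $\hat\theta+P[w'(y-\hat\theta)]$, evaluated to accuracy $\epsilon$, and discard $w'$. By Lemma 2.8, the new error is
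$$O(\sqrt{\epsilon e}+\sqrt\epsilon\,e+\epsilon L)\le e/2+O(\epsilon L).$$
Repeat $O(\log D)$ times. ∎

## 3 A Filter of Constant Depth

**Organization.** This section proves Theorem 3.1, from which our other results follow. Section 3.1 builds the coarse filter. Sections 3.2 and 3.3 give the tools for reducing the dimension. Section 3.4 learns the covariance, and Section 3.5 treats higher degrees.

**Theorem 3.1.** In Setting 2.5, Algorithm 1 uses $\mathrm{poly}$ samples and time, $O(d)$ scratch memory, and $\tilde O(d^\delta+\epsilon^{-\delta})$ stored numbers. With probability $1-O(\beta)$, it defines an evaluable symmetric matrix $\hat\Sigma$ and an admissible $w$ such that
$$\|\hat\Sigma-\Sigma\|_F\lesssim\epsilon L\qquad\text{and}\qquad\|P[wH_j^*]\|_F\lesssim\epsilon L^{j/2}\quad(1\le j\le k).$$

> **Algorithm 1**
>
> 1. Define the coarse filter $w_0$. Nothing is stored.
> 2. Compress $P[w_0H_4(x;A_{w_0})]$ as a map on $\mathbb R^d$. Filter the compressed points to get $w_1$.
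> 3. Compress $P[w_1H_4(x;A_{w_1})]$ as a map on $\mathbb R^{d\times d}$. Correct $A_{w_1}$ in the compressed coordinates to get $\hat\Sigma$.
> 4. For $j=2,\dots,k$, compress $P[w_{j-1}H_{2j}(x;\hat\Sigma)]$ as a map on tensors of order $j$. Filter the compressed $H_j(x;\hat\Sigma)$ to get $w_j$.
> 5. Return $\hat\Sigma$ and $w=w_k$.

We fix the parameters
$$t=\lceil32k/\delta\rceil,\qquad q=2kt,\qquad R=(d/\epsilon)^{1/(2t)} .$$
Every fixed power of $L$ is $O(R)$.

### 3.1 The Coarse Filter

**Lemma 3.2.** There is an admissible $w_0$ such that every admissible $w\le w_0$ satisfies:

1. $\|A_w-\Sigma\|_F\lesssim\epsilon R$;
2. $\|P[wH_j(x;A)]\|_F\lesssim\epsilon R^{2k}$ whenever $2\le j\le2k$ and $A$ is symmetric with $\|A-\Sigma\|_F\lesssim\epsilon R$.

*Proof.* **Features of triples.** Let $\omega=e^{2\pi\mathrm i/3}$ and $z=x_0+\omega x_1+\omega^2x_2$. Let $\Phi\in\mathbb R^N$ list the real and imaginary parts of the entries of $z^{\otimes i}$ for $1\le i\le q$. Then $N\lesssim d^q$.

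Under $G^3$, the vector $z$ is a complex Gaussian with $\mathbf Ez=0$, $\mathbf Ezz^\top=0$ and $\mathbf Ez\bar z^\top=3\Sigma$. Wick's formula gives $\mathbf E|\langle f,z^{\otimes i}\rangle|^2\le i!\,3^i\|f\|_F^2$. Hence $\|G^3[\Phi\Phi^\top]\|_{\rm op}\lesssim1$.

If instead $x_0$ is fixed and $x_1,x_2\sim G$, then $\mathbf Ee^{\langle a,z\rangle}=\exp(\langle a,x_0-\mu\rangle-a^\top\Sigma a/2)$, because $\omega+\omega^2=\omega^2+\omega^4=-1$. Therefore
$$\mathbf E_{x_1,x_2\sim G}\,z^{\otimes j}=H_j^*(x_0).\tag{2}$$

**Filtering triples.** Starting from $u_0=1$, define
$$M_i=P^3[u_i\Phi\Phi^\top],\qquad s_i=\Phi^\top(M_i)^i\,\Phi,\qquad u_{i+1}=u_i\cdot h(\epsilon s_i/N).$$
We claim that $\mathrm{tr}((M_i)^i)\lesssim N$ and $P^3[1-u_i]\lesssim\epsilon$ for $0\le i\le q$. Both hold for $i=0$, where $(M_0)^0=I$.

Assume them for $i$. Then $G^3[s_i]\lesssim N$. The measure $P^3-G_0^3$ has mass at most $3\epsilon$, so Markov's inequality gives $P^3(s_i>N/\epsilon)\lesssim\epsilon$. This bounds $P^3[1-u_{i+1}]$. Next, $M_{i+1}\preceq M_i$ and $u_{i+1}s_i\le N/\epsilon$. By Fact 2.1,
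$$\mathrm{tr}\big((M_{i+1})^{i+1}\big)\le\mathrm{tr}\big((M_i)^iM_{i+1}\big)=P^3[u_{i+1}s_i]\le G^3[s_i]+3N\lesssim N .$$
This proves the claim. In particular, $\|M_q\|_{\rm op}\lesssim N^{1/q}\lesssim d$.

**From triples to points.** For a small constant $c$ chosen below, put
$$\bar u(x)=P^2[u_q(x,\cdot,\cdot)],\qquad w_0(x)=h\big(2(1-\bar u(x))/c\big).$$
Since $q$ is a constant, $w_0$ is evaluable. It is admissible by Markov's inequality.

Fix $1\le j\le2k$ and a real tensor $f$ of order $j$ and norm $1$, and let $p=\langle f,H_j^*\rangle$. Suppose $w_0(x_0)>0$, so that $1-\bar u(x_0)<c$. The measure $\nu=u_q(x_0,\cdot,\cdot)\,G_0^2$ is at most $G^2$, and its mass is at least $1-c-2\epsilon\ge1-2c$. The function $\zeta(x_1,x_2)=|\langle f,z^{\otimes j}\rangle|^{2t}$ is a nonnegative polynomial of degree at most $2q$. For $c$ small enough, Fact 2.2 gives
$$\nu[\zeta]\ge G^2[\zeta]-\sqrt{2c}\,\|\zeta\|_{G^2}\ge\tfrac12G^2[\zeta]\ge\tfrac12p(x_0)^{2t}.$$
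The last step is Jensen's inequality and (2). Averaging over $x_0\sim P$ and using $G_0\le P$,
$$P[w_0p^{2t}]\le2P^3\big[u_q|\langle f^{\otimes t},z^{\otimes jt}\rangle|^2\big]\le4\|M_q\|_{\rm op}\lesssim d .$$

**Frobenius bounds.** For $w\le w_0$, Hölder's inequality now gives $B[w|p|]\lesssim\epsilon^{1-1/(2t)}d^{1/(2t)}=\epsilon R$. Since $G[p]=0$ and $f$ was arbitrary, Lemma 2.8 yields
$$\|P[wH_j^*]\|_F\lesssim\epsilon R\qquad(1\le j\le2k).$$
Let $A$ be as in item 2, so that $\|\mu\|^2+\|A-\Sigma\|_F\lesssim\epsilon R$. For $2\le j\le2k$, Fact 2.3(1) gives
$$\|P[wH_j(x;A)]\|_F\lesssim(\epsilon R)^{j/2}+\sum_{i=1}^j\epsilon R\,(\epsilon R)^{(j-i)/2}\lesssim\epsilon R^{2k}.$$
For item 1, apply the same expansion to $P[w](A_w-\Sigma)=P[wH_2(x;\Sigma)]$. Its norm is $O(\|\mu\|^2+\epsilon R\|\mu\|+\epsilon R)=O(\epsilon R)$. ∎

### 3.2 Compressing a Tensor

**Lemma 3.3.** Let $T$ be an evaluable matrix with $\|T\|_F\le\eta b$, where $1\le b\le\mathrm{poly}$ and $\eta\ge1/\mathrm{poly}$ are known. Let $m=\lceil2b^4/\beta\rceil$. After storing $\tilde O(m^2)$ numbers, with probability $1-O(\beta)$ we have an evaluable matrix $\Pi$ with $m$ rows such that
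$$\|\Pi\|_{\rm op}\le1,\qquad\|T(I-\Pi^\top\Pi)\|_{\rm op}\le3\eta .$$

*Proof.* Rescale so that $\eta=1$. Let $S$ have $m$ rows of 4-wise independent entries $\pm1/\sqrt m$, generated from a stored seed, and let $Y=ST$. For any vectors $v,v'$, the variable $\langle Sv,Sv'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $2\|v\|^2\|v'\|^2/m$. Hence $\mathbf E\|Y^\top Y-T^\top T\|_F^2\le2b^4/m\le\beta$. So $T^\top T\preceq Y^\top Y+I$ with probability at least $1-\beta$.

By evaluating $YY^\top$, compute an $m\times m$ matrix $K$ with $YY^\top+I\preceq K\preceq YY^\top+2I$. Store the inverse $\Omega$ of its Cholesky factor, so that $\Omega K\Omega^\top=I$ and $\Omega^\top\Omega=K^{-1}$. Set $\Pi=\Omega Y$. Then $\Pi\Pi^\top\preceq I$, and
$$Y(I-\Pi^\top\Pi)=(K-YY^\top)\,\Omega^\top\Pi$$
has norm at most $2$. Therefore $\|T(I-\Pi^\top\Pi)\|_{\rm op}^2\le4+1$. ∎

In this section, to *compress* a tensor from Lemma 3.2(2) means to apply Lemma 3.3 to one of its flattenings, with $\eta=\epsilon$. The resulting dimension is $m=\tilde O(R^{8k})$.

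### 3.3 Certificate Lemma

**Lemma 3.4.** Let $w$ be admissible, $A=A_w$, and $T=P[wH_4(x;A)]$. Every symmetric $F$ with $\|F\|_F\le1$ satisfies
$$\langle F,A-\Sigma\rangle^2\lesssim\epsilon|\langle F\otimes F,T\rangle|+\epsilon\big|\mathrm{tr}(FAFA)-\mathrm{tr}(F\Sigma F\Sigma)\big|+\epsilon^2L^2 .$$

*Proof.* Let $p=\langle F,xx^\top-A\rangle$ and $\tau=G[p]$. Then $|\tau+\langle F,A-\Sigma\rangle|\le\|\mu\|^2\lesssim\epsilon$, so it suffices to bound $\tau^2$. Fact 2.3(3) reads
$$\langle F\otimes F,H_4(x;A)\rangle=p^2-4x^\top FAFx+2\,\mathrm{tr}(FAFA).$$
Integrating against $wP$ gives $P[wp^2]=\langle F\otimes F,T\rangle+2P[w]\,\mathrm{tr}(FAFA)$. This trace is nonnegative because $A\succeq0$.

By Fact 2.3(5), $2\,\mathrm{tr}(F\Sigma F\Sigma)+\tau^2\le G[p^2]\lesssim1+\tau^2$. Apply Lemma 2.8 to $p^2$. Its error is $O(\epsilon L^2(1+\tau^2))$, and the part involving $\tau^2$ is absorbed by the $\tau^2$ in $G[p^2]$. We obtain
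$$B[wp^2]\le\langle F\otimes F,T\rangle+2\,\mathrm{tr}(FAFA)-2\,\mathrm{tr}(F\Sigma F\Sigma)+O(\epsilon L^2).$$
Finally $P[wp]=0$, so Lemma 2.8 applied to $p$ gives $|\tau|\le\sqrt{\epsilon B[wp^2]}+O(\epsilon L(1+|\tau|))$. The last two bounds imply the claim. ∎

### 3.4 Learning the Covariance

For $F$ of rank one, the middle term of Lemma 3.4 is controlled by the left-hand side. We use this first to learn $\Sigma$ in operator norm, which then controls that term for every $F$.

**Lemma 3.5.** Step 2 produces an admissible $w_1\le w_0$ with $B[w_1\langle a,x\rangle^2]\lesssim\epsilon L$ for all $\|a\|\le1$. Consequently $\|A_{w_1}-\Sigma\|_{\rm op}\lesssim\epsilon L$.

*Proof.* Let $A=A_{w_0}$. Compress $T=P[w_0H_4(x;A)]$ as a $d^3\times d$ matrix to get $\Pi$. Given $a$, write $a=v+\Pi^\top\Pi a$, where $v=(I-\Pi^\top\Pi)a$ has norm at most $1$.

We have $|\langle v^{\otimes4},T\rangle|\le\|Tv\|\le3\epsilon$. Put $\Delta=v^\top(A-\Sigma)v$. Lemma 3.4 with $F=vv^\top$ gives $\Delta^2\lesssim\epsilon(|\Delta|+\Delta^2)+\epsilon^2L^2$, so $|\Delta|\lesssim\epsilon L$. By Lemma 2.8,
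$$B[w_0\langle v,x\rangle^2]\le\Delta+O(\epsilon L)\lesssim\epsilon L.\tag{3}$$

Under $G$, the vector $\Pi x$ is Gaussian, with covariance at most $I$ and with mean of squared norm $O(\epsilon)$. Apply Lemma 2.10 to $y=(\Pi x)(\Pi x)^\top$. By Fact 2.3(5), $\mathcal V_{\mathrm{Sym}\,\hat\theta}$ is a valid estimate of its covariance. We thus learn the second moment of $\Pi x$ to error $O(\epsilon L)$.

Lemma 2.9, applied to $w_0$ and $y=\Pi x$, now gives $w_1\le w_0$ with $B[w_1\langle\Pi a,\Pi x\rangle^2]\lesssim\epsilon L$ for all $\|a\|\le1$. Since $\langle a,x\rangle=\langle v,x\rangle+\langle\Pi a,\Pi x\rangle$, this and (3) prove the first claim. The second follows from Lemma 2.8 applied to $\langle a,x\rangle^2$. ∎

**Lemma 3.6.** Step 3 produces an evaluable symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\lesssim\epsilon L$.

*Proof.* Let $A=A_{w_1}$. Compress $T=P[w_1H_4(x;A)]$ as a $d^2\times d^2$ matrix to get $\Pi$. For $a\in\mathbb R^{d\times d}$ with $\|a\|_F\le1$, let $F=\mathrm{Sym}((I-\Pi^\top\Pi)a)$. Since $T$ is a symmetric tensor, $|\langle F\otimes F,T\rangle|\le3\epsilon$. By Lemma 3.5, $|\mathrm{tr}(FAFA)-\mathrm{tr}(F\Sigma F\Sigma)|\lesssim\epsilon L$. So Lemma 3.4 gives $|\langle F,A-\Sigma\rangle|\lesssim\epsilon L$. As $a$ was arbitrary,
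$$\|(I-\Pi^\top\Pi)(A-\Sigma)\|_F\lesssim\epsilon L .$$

Apply Lemma 2.10 to $y=\Pi(xx^\top)$. Its covariance is within $O(\epsilon L)$ of the evaluable matrix $\Pi\mathcal V_A\Pi^\top$, by Fact 2.3(5) and Lemma 3.5. Since $\|\mu\|^2\lesssim\epsilon$, we obtain $\hat\theta$ with $\|\hat\theta-\Pi\Sigma\|\lesssim\epsilon L$. Define $\hat\Sigma=\mathrm{Sym}(A+\Pi^\top(\hat\theta-\Pi A))$. Then
$$\hat\Sigma-\Sigma=\mathrm{Sym}\big((I-\Pi^\top\Pi)(A-\Sigma)+\Pi^\top(\hat\theta-\Pi\Sigma)\big),$$
and both terms have norm $O(\epsilon L)$. ∎

### 3.5 Proof of Theorem 3.1

Write $\hat H_j=H_j(x;\hat\Sigma)$. Fact 2.3(4) applies to these tensors with $e\lesssim\epsilon L$, and Lemma 3.2(2) applies with $A=\hat\Sigma$.

**Higher degrees.** We construct admissible $w_1\ge w_2\ge\dots\ge w_k$ such that
$$B[w_j\langle f,\hat H_i\rangle^2]\lesssim\epsilon L^i\|f\|_F^2\qquad\text{for all }0\le i\le j\text{ and all }f\text{ of order }i.\tag{4}$$
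The case $i=0$ is trivial, and Lemma 3.5 gives $j=1$.

Let $j\ge2$ and $T=P[w_{j-1}\hat H_{2j}]$. For symmetric $f$ of order $j$ with $\|f\|_F\le1$, Fact 2.3(3) and $\|\hat\Sigma\|_{\rm op}\le2$ give the pointwise bound
$$\langle f,\hat H_j\rangle^2\le\langle f\otimes f,\hat H_{2j}\rangle+O(1)\sum_{i<j}\|f[\hat H_i]\|_F^2 .$$
Integrate against $w_{j-1}B$. The first term contributes $\langle f\otimes f,T\rangle+O(\epsilon L^j)$, by Lemma 2.8 and Fact 2.3(4). The sum contributes $O(\epsilon L^{j-1})$, by the induction hypothesis applied to each slice of $f$. Hence
$$B[w_{j-1}\langle f,\hat H_j\rangle^2]\le\langle f\otimes f,T\rangle+O(\epsilon L^j).\tag{5}$$
Both sides depend only on $\mathrm{Sym}f$, so (5) holds for every $f$ of norm at most $1$.

Compress $T$ as a $d^j\times d^j$ matrix to get $\Pi$. For $f'=(I-\Pi^\top\Pi)f$, inequality (5) gives $B[w_{j-1}\langle f',\hat H_j\rangle^2]\lesssim\epsilon L^j$.

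By Fact 2.3(4), the second moment of $y=\Pi\hat H_j$ is within $O(\epsilon L)$ of the evaluable matrix $j!\,\Pi\,\mathrm{Sym}\,\hat\Sigma^{\otimes j}\,\mathrm{Sym}\,\Pi^\top$, whose norm is $O(1)$. Lemma 2.9 gives $w_j\le w_{j-1}$ with $B[w_j\langle\Pi f,y\rangle^2]\lesssim\epsilon L^j$. Since $\langle f,\hat H_j\rangle=\langle f',\hat H_j\rangle+\langle\Pi f,y\rangle$, this proves (4).

**Error.** Let $p=\langle f,H_j^*\rangle$ with $\|f\|_F=1$ and $1\le j\le k$. By Fact 2.3(1), $p=\sum_{i\le j}\langle f_i,\hat H_i\rangle$ with $\|f_i\|_F\lesssim1$. So (4) gives $B[w_kp^2]\lesssim\epsilon L^j$. As $G[p]=0$, Lemma 2.8 gives $|P[w_kp]|\lesssim\epsilon L^{j/2}$.

**Resources.** The algorithm defines constantly many weights, tensors and compressions. Each arises from earlier ones and from stored numbers by constantly many operations of Lemma 2.7. The loops in Lemmas 2.9 and 2.10 only overwrite the stored $\Lambda$ and $\hat\theta$, so they do not deepen the recursion. Hence time and samples are polynomial, and scratch memory is $O(d)$.

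The largest stored matrix occurs in Lemma 3.5, where $y$ has dimension $m^2$. Its size is
$$m^4=\tilde O(R^{32k})\le\tilde O\big((d/\epsilon)^{\delta/2}\big)\le\tilde O(d^\delta+\epsilon^{-\delta}).\qquad∎$$

## 4 Mean, Covariance and Principal Components

**Reduction to Setting 2.5.** The differences $(x-x')/\sqrt2$ of consecutive samples come from a $2\epsilon$-corruption of $\mathcal N(0,\Sigma)$. Run Fact 2.4(2) on them with its parameter set to a small constant, so that it uses $\tilde O(d)$ memory. This gives $u$ with $u^\top\Sigma u\ge\|\Sigma\|_{\rm op}/2$. The median of $\langle u,\cdot\rangle^2$ over constantly many fresh differences then estimates $\|\Sigma\|_{\rm op}$ within a constant factor. A median of independent repetitions makes the failure probability less than $10^{-3}$. Rescale so that $\Omega(1)\le\|\Sigma\|_{\rm op}\le1$.

Next, subtract from all samples the estimate of Fact 2.4(1), so that $\|\mu\|^2\lesssim\epsilon$. Finally, give weight zero to points of norm above $\sqrt{2d/\epsilon}$, and skip them in the stream. They have mass at most $\epsilon$ under $G$, and at most $2\epsilon$ under $P$. This is Setting 2.5 with $3\epsilon$ in place of $\epsilon$.

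**Proof of Theorem 1.3.** Apply Theorem 3.1 with $k=2$. The vector $P[wx]/P[w]$ is evaluable, and it differs from $\mu$ by $P[wH_1^*]/P[w]$, which has norm $O(\epsilon\sqrt L)$. Evaluate its entries and those of $\hat\Sigma$ one at a time to accuracy $\epsilon/d$. Undo the shift and scaling, and print. ∎

**Proof of Theorem 1.2.** We first show how to find an approximate top eigenvector of an evaluable $d\times d$ matrix $M$ with $0\preceq M\preceq4I$. Decrease $\tau$ from $4$ in steps of $\xi$. The matrix $\max(M-\tau I,0)$ is evaluable by Lemma 2.7(3). Its columns lie in the span of the eigenvectors with eigenvalue above $\tau$. Once $\tau\le\|M\|_{\rm op}-\xi$, some column has norm at least $\xi/\sqrt d$. Take the first column whose estimated norm exceeds $\xi/(2\sqrt d)$. If it is computed to a small enough $1/\mathrm{poly}$ error, its Rayleigh quotient is at least $\|M\|_{\rm op}-3\xi$.

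Build $U$ one column at a time, applying this with $\xi=\epsilon^2/(3r)$ to $M=(I-UU^\top)(\hat\Sigma+2I)(I-UU^\top)$. Project each new vector away from $U$ and normalize it, which can only increase its Rayleigh quotient. By eigenvalue interlacing, the $i$th column satisfies $u_i^\top\hat\Sigma u_i\ge\lambda_i(\hat\Sigma)-\epsilon^2/r$. So $E=U_*U_*^\top-UU^\top$ satisfies $\langle\hat\Sigma,E\rangle\le\epsilon^2$.

Let $\pi_i\in[0,1]$ be the diagonal entries of $UU^\top$ in the eigenbasis of $\Sigma$. Then $\sum_{i\le r}(1-\pi_i)=\sum_{i>r}\pi_i=\|E\|_F^2/2$. Therefore
$$\tfrac12g\lambda_1\|E\|_F^2\le\langle\Sigma,E\rangle\le\|\hat\Sigma-\Sigma\|_F\|E\|_F+\epsilon^2 .$$
Since $\lambda_1=\Omega(1)$ and $g\le1$, it follows that $\|E\|_F\lesssim\epsilon L/g$. ∎

## 5 Affine-Invariant Guarantees

**Organization.** We prove Theorem 1.4 by building an evaluable matrix that nearly whitens $G$. Lemma 5.1 lets us change coordinates. Lemma 5.2 improves the conditioning by a power of $\kappa$ while adding only constant depth. After the reduction of Section 4, and after enlarging $\kappa$ by a constant factor, we have $I/\kappa\preceq\Sigma\preceq I$ and $\kappa\ge2$.

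**Lemma 5.1.** Let $W$ be an evaluable $d\times d$ matrix with $W\Sigma W^\top\preceq I$. In $\tilde O(d)$ memory we can compute a vector $b$ such that Theorem 3.1 applies to the stream of points $Wx-b$.

*Proof.* For each sample $x$, compute an estimate of $Wx$ with mean squared error at most $\epsilon$, using fresh samples. These estimates are i.i.d. Consider the distribution obtained by drawing $x\sim G$, and returning this estimate if $x\in\mathcal X$ and $Wx$ otherwise. It has covariance at most $4I$ and mean within $\sqrt\epsilon$ of $W\mu$, and our estimates come from an $\epsilon$-corruption of it. So Fact 2.4(1) gives $b$ with $\|W\mu-b\|^2\lesssim\epsilon$.

The law of $Wx-b$ now satisfies Setting 2.5. Algorithm 1 accesses points only through Lemma 2.7. The coordinates of $Wx-b$ are evaluable functions of $x$, and an average over its law is an average over $P$. ∎

**Lemma 5.2.** Let $\eta\in[1/\kappa,1)$, and let $W$ be evaluable with $\Gamma=W\Sigma W^\top\preceq I$. Using $O(\log\kappa)$ calls to Theorem 3.1 and Lemma 3.3, and $\tilde O(d\eta^{-8}+\epsilon^{-\delta})$ memory, we can define an evaluable $W'$ with
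$$\tfrac16\min\big(1,\lambda_{\min}(\Gamma)/\eta\big)I\preceq W'\Sigma W'^\top\preceq I .$$

*Proof.* Let $\gamma=O(\epsilon L)\le1/24$ be the covariance error in Theorem 3.1. One call gives an evaluable $A$ with $\|A-\Gamma\|_F\le\gamma$. We maintain a number $\lambda\le1$ and a symmetric low-rank matrix $Z$, stored explicitly in factored form, such that $J=A+Z+\lambda I$ satisfies
$$\tfrac12(\Gamma+\lambda I)\preceq J\preceq\tfrac32(\Gamma+\lambda I).\tag{6}$$
Initially $\lambda=1$ and $Z=0$. While $\lambda>\eta$, we halve $\lambda$ as follows.

By (6) and Lemma 2.7(3), the matrices $(2J)^{\pm1/2}$ are evaluable, and Lemma 5.1 applies to $(2J)^{-1/2}W$. Call Theorem 3.1, and multiply its covariance estimate by $(2J)^{1/2}$ on both sides. The result is an evaluable $A'$ with
$$\pm(A'-\Gamma)\preceq3\gamma(\Gamma+\lambda I)\qquad\text{and}\qquad\|A'-\Gamma\|_F\le6\gamma .$$
Thus $T=A'-A$ has Frobenius norm at most $1$. Apply Lemma 3.3 to $T$ with $\eta/48$ in place of $\eta$, so that $m=\tilde O(\eta^{-4})$. Evaluate and store $T\Pi^\top$ and $\Pi$ accurately enough that their symmetrized product $Z'$ satisfies $\|T-Z'\|_{\rm op}\le\eta/8$. Then
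$$\pm(A+Z'-\Gamma)\preceq3\gamma(\Gamma+\lambda I)+\tfrac\lambda8I\preceq\big(6\gamma+\tfrac14\big)\big(\Gamma+\tfrac\lambda2I\big).$$
So (6) holds for $Z'$ and $\lambda/2$. Now discard $A'$ and the old $Z$. The new $J$ depends only on $A$ and on stored numbers, so the depth does not grow from one iteration to the next.

At the end, $\eta/2<\lambda\le\eta$. Set $W'=(2J)^{-1/2}W$. By (6), the eigenvalues of $W'\Sigma W'^\top$ lie between $\lambda_{\min}(\Gamma)/(3\lambda_{\min}(\Gamma)+3\eta)$ and $1$. ∎

**Proof of Theorem 1.4.** Start from $W=I$, and apply Lemma 5.2 a total of $\lceil8/\delta\rceil$ times with $\eta=\kappa^{-\delta/8}$. This is a constant number of stages, so the final $W$ is evaluable. It satisfies $\Omega(1)I\preceq W\Sigma W^\top\preceq I$. Apply Theorem 3.1 once more, to $Wx-b$, and view the resulting weight as a function of $x$. The memory is $\tilde O(d\kappa^\delta+\epsilon^{-\delta})$, and the total failure probability is $10^{-3}+O(\beta\log\kappa)\le0.01$.

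The claim about polynomials is affine invariant, so we check it in the new coordinates. Expand $p=G[p]+\sum_{i=1}^j\langle f_i,H_i^*\rangle$ with each $f_i$ symmetric. The covariance is now $\Omega(1)I$, so Fact 2.3(2) gives $\sum_i\|f_i\|_F^2\lesssim\mathrm{Var}_G\,p$. The claim follows from Theorem 3.1.

Finally, the mean $\mu_w$ and covariance $\Sigma_w$ of $P_w$ are evaluable. The cases $j=1,2$ give
$$\|\Sigma^{-1/2}(\mu_w-\mu)\|+\|\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2}-I\|_F\lesssim\epsilon L .$$
This bound survives printing their entries to accuracy $\epsilon/(d\kappa)$. By Pinsker's inequality, it implies total variation error $O(\epsilon L)$. ∎

## 6 Conclusion

For Gaussian data with unknown covariance, nearly-linear memory suffices for the best errors known in polynomial time, for PCA, the mean and the covariance.

Three questions remain. The first is the true sample complexity at this memory, which is surely far below our bound. The second is whether the $\sqrt\epsilon$ barrier can be broken in small memory for all subgaussian distributions, whose higher cumulants need not be small in Frobenius norm. The third is whether the results extend to strong contamination, where the outliers may change along the stream and a recomputed filter may no longer agree with itself.

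## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2.7

We always clip an estimate to the known polynomial bound on its target.

1. Evaluate each operand to accuracy $\xi/\mathrm{poly}$, one after another. A sum over an index needs only a counter and a running total.

2. Draw a fresh sample $x$ and hold it in $d$ words. Evaluate the integrand at $x$ to accuracy $\xi/2$, using later samples. Add the result to a running total and discard $x$. The average of $\mathrm{poly}/\xi^2$ independent repetitions has expected error at most $\xi$.

3. Rescale so that $\|A\|_{\rm op}\le1$. The Chebyshev series of $\rho$, truncated at degree $n=(D/\xi)^{O(1)}$, is uniformly within $\xi/2$ of $\rho$ on $[-1,1]$. Its coefficients are at most $\mathrm{poly}$ and can be computed one at a time by quadrature.

   To obtain column $i$, run the recurrence $v_0=e_i$, $v_1=Ae_i$, $v_{l+1}=2Av_l-v_{l-1}$, and accumulate the series. This holds $O(1)$ vectors, and each product with $A$ is formed by evaluating the entries of $A$ one at a time. Errors propagate through Chebyshev polynomials of the second kind, so an error of $\xi'$ in each step changes $v_l$ by at most $l^2\xi'$. Hence entrywise accuracy $(\xi/D)^{O(1)}$ suffices. By Markov's inequality, it can be guaranteed throughout, except with probability $\xi/\mathrm{poly}$.

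Each operation makes $(D/\xi)^{O(1)}$ calls at accuracy $(\xi/D)^{O(1)}$ and adds $O(d)$ scratch memory. A constant number of nested operations therefore respects the bounds of Definition 2.6. ∎

### A.2 Information-Theoretic Error

Let $g\le1/2$ and $\Sigma_v=(1-g)I+gvv^\top$ for a unit vector $v$. If $v$ and $v'$ are at angle $\alpha$, the KL divergence between $\mathcal N(0,\Sigma_v)$ and $\mathcal N(0,\Sigma_{v'})$ is
$$\frac{g^2\sin^2\alpha}{2(1-g)}\le g^2\sin^2\alpha .$$
Take $\sin\alpha=\min(1,\epsilon/g)$. By Pinsker's inequality, each of the two Gaussians is an $\epsilon$-corruption of the other. Their top eigenprojectors are at Frobenius distance $\sqrt2\sin\alpha$. So every estimator errs by $\Omega(\min(1,\epsilon/g))$ on one of them with probability at least $1/2$.
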